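\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{float}
\floatstyle{ruled}
\newfloat{algorithm}{tbp}{loa}
\floatname{algorithm}{Algorithm}
\usepackage[authoryear,round]{natbib}
\usepackage[colorlinks=true,citecolor=blue,linkcolor=red]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\1}{\mathbf{1}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Tr}{\operatorname{Tr}}

\title{Gap-free partition selection for $k$-block averaging kernels:\\
guarantees and matching hardness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

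\begin{abstract}
We study the choice of a $k$-block partition $\cO$ that minimizes
$F(\cO)=\|G_{\cO}P-\Pi\|_{F,\pi}^2$, where $P$ is a reversible Markov
kernel and $G_{\cO}$ is the Gibbs kernel of the partition. The spectral
sweep of Choi and Wang has a guarantee that depends on an eigengap and a
rounding error, and we show that its error can grow linearly in $k$. We
give a polynomial-time algorithm that keeps their guarantee and whose
additive error is below one for every chain and every $k$. The error is
at most $0.15$ for two blocks, at most $1-1/k$ in general, and at most
$1-(1-o(1))(\ln k)/k$ as $k\to\infty$. The constant one is optimal: for
some $c>0$ and all large $k$, it is NP-hard to distinguish $\min F=0$
from $\min F\geq1-k^{-c}$. For additive mixtures we also determine the
second-order term. Under the Unique Games Conjecture, the best additive
error achievable in polynomial time is
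$\frac12\bigl(1-(\ln k+O(\ln\ln k))/k\bigr)$. The algorithmic guarantees
extend to multi-horizon objectives.
\end{abstract}

\tableofcontents

\section{Introduction}

A slowly mixing Markov chain can often be accelerated by resampling its
state within a block of a partition. Let $P$ be an ergodic reversible
kernel on $n$ states with stationary distribution $\pi$, and let $G_{\cO}$
resample from $\pi$ within the current block of
$\cO=\{O_1,\ldots,O_k\}$. The kernels $G_{\cO}P$ and $(P+G_{\cO})/2$ can be
compared with the stationary kernel $\Pi$ through
\[
 F(\cO)=\|G_{\cO}P-\Pi\|_{F,\pi}^2,
 \qquad
 H(\cO)=\bigl\|\tfrac12(P+G_{\cO})-\Pi\bigr\|_{F,\pi}^2 .
\]
We ask how close an efficient algorithm can come to the minima $F_k^*$ and
$H_k^*$ over $k$-block partitions. For scale, $F$ takes values in
$[0,k-1]$.

The closest earlier work is \citet{CW}. They round the bottom
eigenfunctions of $P^2$ by weighted $k$-means and prove that the output
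is within $W\overline\delta-g\delta_k^*$ of $F_k^*$. Here $W$ is the
spectral width, $g$ is an eigengap, and $\overline\delta$ and $\delta_k^*$
are the achieved and optimal rounding errors. This bound is strong when
the eigenfunctions are nearly constant on blocks, but it can be of order
$k$ otherwise. For two blocks, \citet{LCtwo} show that isolating the state
of smallest return probability has error at most $(1-F_2^*)/2$, and they
remark that exact minimization is NP-hard. \citet{LCadd} give an analogous
singleton bound for $H$. The later paper \citet{CWbreg} treats a different
criterion, which depends only on the block masses.

Minimizing $F$ or $H$ amounts to maximizing a normalized cut. For the
unnormalized Max-$k$-Cut problem, \citet{FJ} improve on random assignment
by a relative amount of about $2(\ln k)/k$ in the uncut weight of a
$k$-colorable graph, and \citet{KKMO} show that this is asymptotically
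optimal under the Unique Games Conjecture. We use the rounding of the
first paper and the reduction of the second. Neither result transfers
directly, because our objective divides by block masses and charges for
return probabilities. These features change the answer: for $H$, the
coefficient $2$ becomes $1$.

Our contributions are the following.
\begin{itemize}
\item We give a randomized algorithm, polynomial in both $n$ and $k$,
with
\[
 F(\widehat\cO)-F_k^*\leq
 \min\Bigl\{W\overline\delta-g\delta_k^*,\ \ 1-\frac1k,\ \
 1-\frac{\ln k-C\ln\ln k}{k}\Bigr\}
\]
for all $k\geq3$ (Corollary~\ref{cor:F}). The last two bounds involve no
spectral quantity. By contrast, the spectral sweep with exact $k$-means
can have error arbitrarily close to $(k-3)/2$ or larger. For $k=2$ we
reduce the error from $(1-F_2^*)/2$ to $0.15(1-F_2^*)$.

\item We prove that for all large $k$ it is NP-hard to distinguish
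$F_k^*=0$ from $F_k^*\geq1-k^{-c}$ (Theorem~\ref{thm:hardF}). Thus the
optimal additive error for $F$ is $1-k^{-\Theta(1)}$, and no finite
approximation ratio is achievable.

\item For $H$ we prove upper and lower bounds that agree up to
$O((\ln\ln k)/k)$ (Theorem~\ref{thm:H}). The lower bound is our only
result that uses the Unique Games Conjecture, a proof of which has been
announced by \citet{UGT}.
\end{itemize}

Section~\ref{sec:prelim} sets up a common trace objective.
Sections~\ref{sec:two} and~\ref{sec:k} give the algorithms for two and
for $k$ blocks, and Section~\ref{sec:hard} proves the lower bound for $F$.
Sections~\ref{sec:H} and~\ref{sec:horizon} treat additive mixtures and
multi-horizon objectives. Section~\ref{sec:limits} discusses limitations.

\section{Preliminaries}\label{sec:prelim}

\subsection{Reversible kernels and the trace objective}

Let $\pi$ be a positive probability distribution on a set $\X$ of size
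$n$, and let $2\leq k\leq n-1$. Write $[q]=\{1,\ldots,q\}$ and
$\Pi(x,y)=\pi(y)$. For a partition $\cO$ into $k$ nonempty blocks, let
$O(x)$ be the block of $x$, and put
$G_{\cO}(x,y)=\1_{O(x)}(y)\pi(y)/\pi(O(x))$. The norm is
$\|A\|_{F,\pi}^2=\Tr(A^*A)$, with the adjoint taken in $\ell^2(\pi)$.

For a $\pi$-reversible Markov kernel $B$, define
\[
 \cQ_B(S,S')=\sum_{x\in S,\,y\in S'}\pi(x)B(x,y),
 \qquad
 T_B(\cO)=\Tr(G_{\cO}B)=\sum_{i=1}^k\frac{\cQ_B(O_i,O_i)}{\pi(O_i)} .
\]
Let $T_B^*$ be the minimum over $k$-block partitions. We omit the
subscript when $B$ is fixed. Since $G_{\cO}$ is an orthogonal projection of
rank $k$, expanding the two norms gives
\begin{equation}\label{eq:FH}
 F(\cO)=T_{P^2}(\cO)-1,
 \qquad
 H(\cO)=\tfrac12T_P(\cO)+\tfrac14\Tr(P^2)+\tfrac k4-1 .
\end{equation}

\subsection{The spectral guarantee}

Let $\eta_1\leq\cdots\leq\eta_{n-1}$ be the eigenvalues of $P^2$ on
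mean-zero functions, and let $E_{k-1}$ project onto a choice of
eigenfunctions for the first $k-1$ of them. Put
\[
 g=\eta_k-\eta_{k-1},\qquad W=\eta_{n-1}-\eta_1,\qquad
 \delta(\cO)=k-1-\Tr(G_{\cO}E_{k-1}).
\]
The rounding error $\delta$ is a weighted $k$-means cost, with minimum
$\delta_k^*$. Theorem~4.2 and Corollary~4.3 of \citet{CW} show that if a
pool of partitions has smallest rounding error $\overline\delta$, then
\begin{equation}\label{eq:CW}
 \min_{\cO\text{ in the pool}}F(\cO)-F_k^*
 \leq W\overline\delta-g\delta_k^* .
\end{equation}

\subsection{Computational conventions}

Kernels are given as rational matrices. The guarantees of our randomized
algorithms hold with probability at least $1-2^{-n}$. Statements that an
error cannot be achieved assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$.
All implied constants are absolute, and ``large $k$'' means larger than an
absolute constant.

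\section{The two-block case}\label{sec:two}

For two blocks, $2-T(\{S,S^c\})$ equals the normalized cut
\[
 N(S)=\frac{\cQ(S,S^c)}{\pi(S)\pi(S^c)} .
\]
The singleton of \citet{LCtwo} does well when the optimal set is small.
For the other case we use the algorithm of \citet{RT} for Max-Cut with a
cardinality constraint; see also \citet[Section~4]{AS}. Its ratio,
evaluated by computer, is about $0.858$. We need the following form.
Given an edge-weighted graph on $n'$ vertices and $j\in[0.1n',0.6n']$, it
finds in randomized polynomial time a set of $j$ vertices whose cut is at
least $0.855$ times the largest cut of such a set.

\begin{theorem}[Two-block guarantee]\label{thm:two}
For every reversible Markov kernel $B$, a set $\widehat S$ with
$N(\widehat S)\geq0.85\max_SN(S)$ can be found in randomized polynomial
time. For $B=P^2$, this reads $F(\widehat S)-F_2^*\leq0.15(1-F_2^*)$.
\end{theorem}

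\begin{proof}
Let $S^*$ be optimal, with $m=\pi(S^*)\leq1/2$. If $x$ minimizes
$B(x,x)$, then
\[
 N(\{x\})\geq1-B(x,x)\geq\cQ(S^*,\X\setminus S^*)/m=(1-m)N(S^*).
\]
This suffices when $m\leq0.15$, so assume $m>0.15$.

Replace each state $x$ by $n_x=\lceil10^4n\pi(x)\rceil$ copies, and join
copies of distinct states $x,y$ with weight $\cQ(x,y)/(n_xn_y)$. Run the
cited algorithm for every admissible $j$. Consider the run in which $j$
is the number of copies of $S^*$, and let $p(x)$ be the fraction of copies
of $x$ selected. Then $|\pi(p)-m|\leq10^{-4}$. If $S$ contains each $x$
independently with probability $p(x)$, then, using Jensen's inequality for
the second bound,
\[
 \E\,\cQ(S,S^c)\geq0.855\,\cQ(S^*,\X\setminus S^*),
 \qquad
 \E\,\pi(S)\pi(S^c)\leq1.001\,m(1-m).
\]
Both expectations are affine in each $p(x)$, and the first vanishes
whenever the second does. We can therefore set the $p(x)$ to $0$ or $1$
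one at a time, keeping the second expectation positive and never
decreasing the ratio. The final set has $N(S)\geq0.85N(S^*)$. Return the
best set found.
\end{proof}

\section{The \texorpdfstring{$k$}{k}-block case}\label{sec:k}

Fix a $\pi$-reversible Markov kernel $B$. Our lower bound on $T^*$ comes
from the diagonal of $B$ instead of its spectrum.

\subsection{Return probabilities and star partitions}

Let $d(x)=B(x,x)$, and list the states as $x_1,\ldots,x_n$ in
nondecreasing order of $d$. A function applied to a set means its sum over
that set. Define
\[
 Z=\{x_1,\ldots,x_k\},\qquad Y=\X\setminus Z,\qquad
 \tau=d(x_k),\qquad D=d(Z).
\]
The deficit of $z\in Z$ is $b(z)=\tau-d(z)\geq0$, and the excess of
$y\in Y$ is $e(y)=d(y)-\tau\geq0$. We rescale so that $Y$ has mass one:
\[
 \nu=\frac{\pi}{\pi(Y)},\qquad
 w(x,y)=\nu(x)B(x,y)\1_{\{x\neq y\}},\qquad
 \cE(S)=\sum_{y\in S\cap Y}\nu(y)e(y).
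\]
The weights $w$ are symmetric, and $w(x,\X)=\nu(x)(1-d(x))$. Separating
diagonal from off-diagonal terms and using $k\tau=D+b(Z)$ gives
\begin{equation}\label{eq:id}
 T(\cO)-D=\sum_{i=1}^k\frac{w(O_i,O_i)+\cE(O_i)}{\nu(O_i)}
 +\sum_{z\in Z}b(z)\Bigl(1-\frac{\nu(z)}{\nu(O(z))}\Bigr).
\end{equation}
Every term on the right is nonnegative.

For a set $A$ of $k-1$ states, the \emph{star partition} $\cS(A)$ consists
of the singletons of $A$ and the block $A^c$. Its value is
\begin{equation}\label{eq:star}
 T(\cS(A))=d(A)+1-\frac{w(A,A^c)}{\nu(A^c)} .
\end{equation}
These two identities extend the singleton bound of \citet{LCtwo} to $k$
blocks.

\begin{proposition}[Return-probability sandwich]\label{prop:sand}
The partition $\cS_0=\cS(Z\setminus\{x_k\})$ satisfies
\[
 D\leq T^*\leq T(\cS_0)\leq D+1-\tau,
 \qquad
 T(\cS_0)-T^*\leq\frac{k-T^*}{k}.
\]
\end{proposition}

\begin{proof}
The first chain follows from \eqref{eq:id} and \eqref{eq:star}. For the
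second claim, the ordering of the states gives
\[
 k-T(\cS_0)\geq\sum_{j<k}(1-d(x_j))
 \geq\frac{k-1}{k}(k-D)\geq\frac{k-1}{k}(k-T^*).\qedhere
\]
\end{proof}

\subsection{Gaussian rounding and balancing}

To do better than a star, we split $Y$ into several blocks. For a coloring
of $Y$ with classes $S_j$, possibly empty, write
$\Psi=\sum_jw(S_j,S_j)$. The first lemma finds a coloring with small
$\Psi$, and the second turns it into a partition with small normalized
cost. In both, $k\geq4$ and $2\leq r\leq k$.

Let $M_r$ be the expected maximum of $r$ independent standard Gaussians,
and put $a_r=rM_r^2/(r-1)$. We use the standard facts $0.6<a_2<0.7$ and
$a_r=2\ln r+O(\ln\ln r)$ as $r\to\infty$.

\begin{lemma}[Gaussian rounding]\label{lem:gauss}
In randomized polynomial time one can find an $r$-coloring of $Y$ with the
following property. Let $Y_1,\ldots,Y_k$ be any partition of $Y$, with
empty parts allowed, and put $s=\sum_i\nu(Y_i)^2$ and
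$\beta=\sum_iw(Y_i,Y_i)$. If $0<t\leq1/(1+s)$ and $2a_rt\sqrt s\leq1$, then
\[
 r\Psi\leq1-a_rts+5rt^2s^{3/2}+5r\beta+2k^{-2}.
\]
\end{lemma}

\begin{proof}
Minimize the convex function
\[
 V(X)=\sum_{x,y\in Y}w(x,y)\bigl(1+a_rX_{xy}+rX_{xy}^2\bigr)
\]
to accuracy $k^{-2}$ over Gram matrices $X$ of unit vectors
$(v_x)_{x\in Y}$. As in \citet{FJ}, draw independent standard Gaussian
vectors $\xi_1,\ldots,\xi_r$ and give $x$ the color $j$ that maximizes
$\langle\xi_j,v_x\rangle$.

Expand the indicators of the $r$ events ``coordinate $j$ is largest'' in
Hermite polynomials. This shows that two vectors with inner product $\rho$
receive the same color with probability $\sum_{l\geq0}c_l\rho^l$, where
$c_l\geq0$, $\sum_lc_l=1$ and $c_0=1/r$. Each indicator has one linear
coefficient $M_r/r$ and $r-1$ linear coefficients $-M_r/(r(r-1))$, so
$c_1=a_r/r$. In particular $a_r\leq r$, and the probability is at most
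$(1+a_r\rho)/r+\rho^2$. Hence $\E\,r\Psi\leq\min V+k^{-2}$. As
$\min V\leq V(I)\leq1$, Markov's inequality shows that the best of
$O(k^2n)$ samples has $r\Psi\leq\min V+2k^{-2}$ with probability at least
$1-2^{-n-1}$.

It remains to bound $\min V$. Let $m_i=\nu(Y_i)$, so that
$m_i\leq\sqrt s$. For $x\in Y_i$, let $u_x\in\mathbb R^k$ be the $i$th
basis vector minus $(m_1,\ldots,m_k)$. For $x\in Y_i$ and $y\in Y_j$,
\[
 \langle u_x,u_y\rangle=\1_{\{i=j\}}-m_i-m_j+s .
\]
Since $\|u_x\|^2\leq1+s$, the matrix $X$ with unit diagonal and
off-diagonal entries $t\langle u_x,u_y\rangle$ is feasible. Put
$\zeta=1-w(Y,Y)\geq0$. From $w(x,Y)\leq\nu(x)$ we get
$\sum_im_iw(Y_i,Y)\geq s-\zeta\sqrt s$. Therefore
\begin{align*}
 \sum_{x,y}w(x,y)\langle u_x,u_y\rangle&\leq\beta-s+2\zeta\sqrt s,\\
 \sum_{x,y}w(x,y)\langle u_x,u_y\rangle^2
 &\leq4\beta+4\sum_im_i^3+s^2\leq4\beta+5s^{3/2}.
\end{align*}
The second line uses $(m_i+m_j-s)^2\leq2m_i^2+2m_j^2+s^2$. Thus
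\[
 V(X)\leq1-\zeta(1-2a_rt\sqrt s)-a_rts+5rt^2s^{3/2}+5r\beta,
\]
and the term containing $\zeta$ is nonpositive.
\end{proof}

\begin{lemma}[Balancing]\label{lem:bal}
In deterministic polynomial time one can turn an $r$-coloring of $Y$ into
a partition $S_1,\ldots,S_p$ of $Y$ with $p\leq r$ and
$\nu(S_j)\geq1/(4r)$ for all $j$. If the coloring has
$r\Psi\leq1-\kappa$ with $0\leq\kappa\leq1/2$, then
\[
 \sum_{j=1}^p\frac{w(S_j,S_j)}{\nu(S_j)}
 \leq1-\frac{\kappa}{1+r\kappa}+\frac{4r}{k^2}.
\]
\end{lemma}

\begin{proof}
Start with $p=r$ colors. Every step will preserve $p\Psi\leq1-\kappa$.
Let $h(x)=\min_jw(x,S_j)$, so that $h(x)\leq\nu(x)/p$ and
$h(Y)\leq\Psi$. Moving $x\in S_j$ to its best class lowers $\Psi$ by
$2(w(x,S_j)-h(x))$. While $\Psi-h(Y)>k^{-2}$, make the best such move.
This stops after at most $nk^2$ moves, and then every class satisfies
\begin{equation}\label{eq:mass}
 \nu(S_j)\geq w(Y,S_j)\geq h(Y)\geq\Psi-k^{-2}.
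\end{equation}

Suppose some class has mass below $1/(4p)$. Then $p\geq2$, and
\eqref{eq:mass} gives $\Psi\leq1/(2p)$. Delete that class and insert its
states one at a time into the best remaining class. Inserting $x$ adds at
most $2\nu(x)/(p-1)$ to $\Psi$. The new value $\Psi'$ thus satisfies
$(p-1)\Psi'\leq\frac{p-1}{2p}+\frac1{2p}=\frac12$. Repeat with $p-1$
colors.

At termination every class has mass at least $1/(4p)$. Put
$\kappa'=1-ph(Y)\geq\kappa$. Applying \eqref{eq:mass} to the other classes
gives $\nu(S_j)\leq1-(p-1)h(Y)\leq\kappa'+1/p$. The numbers
$\nu(S_j)/p-h(S_j)$ are nonnegative and sum to $\kappa'/p$, so
\[
 \sum_j\frac{h(S_j)}{\nu(S_j)}
 =1-\sum_j\frac{\nu(S_j)/p-h(S_j)}{\nu(S_j)}
 \leq1-\frac{\kappa'}{1+p\kappa'}\leq1-\frac{\kappa}{1+r\kappa}.
\]
Finally, the numbers $w(S_j,S_j)-h(S_j)$ are nonnegative and sum to at
most $k^{-2}$. They contribute at most $4r/k^2$.
\end{proof}

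\subsection{The return-probability sweep}

Put
\[
 \Lambda=\lceil\ln k\rceil,\qquad\lambda=\Lambda/k,\qquad
 r_k=\lfloor\sqrt k/\Lambda^2\rfloor .
\]
Steps 2 and 3 of Algorithm~\ref{alg:main} are run only for large $k$.

\begin{algorithm}[H]
\caption{Return-probability sweep}\label{alg:main}
\begin{enumerate}
\item \emph{Stars.} Form $\cS(Z\setminus\{z\})$ for every $z\in Z$.

\item \emph{Exchange.} Let $\ell\leq n-k+1$ be largest such that
$e(x_{k+1})+\cdots+e(x_{k+\ell-1})\leq\lambda$. Find an optimal vertex of
the linear program
\[
 \max\Bigl\{\sum_z\nu(z)t_z:\ t\in[0,1]^Z,\ \sum_zt_z\leq\ell,\
 \sum_zb(z)t_z\leq2\lambda\Bigr\},
\]
and put $J=\{z:t_z=1\}$. Choose $J'\subseteq J$ with
$w(J',Z\setminus J')\geq w(J,Z)/4$. If $J'\neq\varnothing$, form $\cS(A)$
for $A=(Z\setminus J')\cup\{x_{k+1},\ldots,x_{k+|J'|-1}\}$.

\item \emph{Rounding.} For $r\in\{2,r_k\}$, apply Lemmas~\ref{lem:gauss}
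and~\ref{lem:bal} to obtain $S_1,\ldots,S_p$. Let $z_1,\ldots,z_p\in Z$
have the smallest values of $c_r(z)=b(z)+8r\,w(z,Y)$. Form the partition
with blocks $S_j\cup\{z_j\}$ and with the rest of $Z$ as singletons.

\item \emph{Rescoring.} Among these partitions and any pool supplied by
the user, return one with the smallest value of $T$. Call it
$\widehat\cO$.
\end{enumerate}
\end{algorithm}

A uniformly random subset of $J$ meets the requirement on $J'$ in
expectation, so $J'$ can be found by conditional expectations. The whole
algorithm runs in time polynomial in the input size, uniformly in $k$.

\subsection{Guarantee for the return-probability sweep}

We first show that if the stars fail, then $Z$ has little effect on an
optimal partition.

\begin{lemma}[Structure when stars fail]\label{lem:struct}
Let $k$ be large, and suppose that every partition formed in steps 1
and 2 has $T>T^*+1-\lambda$. Let $\cO$ be optimal. Then
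\begin{enumerate}
\item[(a)] $(T^*-D)+\tau<\lambda$, $w(Z,Y)\leq3\lambda$, and
$\nu(z)\leq3\lambda$ for all $z\in Z$;
\item[(b)] $\nu(O_i\cap Z)\leq k^{-1/2}$ for all $i$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) By \eqref{eq:star}, every $z\in Z$ satisfies
\begin{equation}\label{eq:fail}
 (T^*-D)+d(z)+\frac{w(Z\setminus\{z\},Y\cup\{z\})}{1+\nu(z)}<\lambda .
\end{equation}
Taking $z=x_k$ gives the first claim. Now let $z$ have the largest mass
$u=\nu(z)$ in $Z$. Applying \eqref{eq:fail} to $z$ and to one other state
of $Z$ gives
\[
 w(Z\setminus\{z\},Y)+w(z,Z)\leq\lambda(1+u),
 \qquad w(z,Y)\leq\lambda(1+u).
\]
Hence both $w(Z,Y)$ and $w(z,\X)$ are at most $2\lambda(1+u)$. Since
$w(z,\X)\geq(1-\lambda)u$, the other two claims follow for
$\lambda\leq1/9$.

(b) Suppose that $J_0=O_i\cap Z$ has $\nu(J_0)>k^{-1/2}$. Each $z\in J_0$
has $\nu(z)/\nu(O_i)\leq3\lambda\sqrt k\leq1/2$, so \eqref{eq:id} gives
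$b(J_0)\leq2\lambda$. At least $|J_0|-1$ blocks lie inside $Y$, and each
contributes at least its smallest excess to \eqref{eq:id}. Hence
$|J_0|\leq\ell$, and $\1_{J_0}$ is feasible in step 2.

A vertex of the linear program has at most two fractional coordinates.
Thus $\nu(J)\geq k^{-1/2}-6\lambda\geq k^{-1/2}/2$. By (a),
\[
 w(J,Z)\geq(1-\lambda)\nu(J)-3\lambda\geq\nu(J)/2 .
\]
So $J'$ is nonempty, and the set $A$ of step 2 has
$w(A,A^c)\geq\nu(J)/8$. It also has $\nu(A^c)\leq1+\nu(J)$ and
$d(A)\leq D+b(J')+\lambda\leq D+3\lambda$. By \eqref{eq:star},
\[
 T(\cS(A))\leq D+1+3\lambda-\frac{\nu(J)}{8(1+\nu(J))}
 \leq T^*+1-\lambda
\]
for large $k$. This contradicts the hypothesis.
\end{proof}

\begin{theorem}[Gap-free guarantee]\label{thm:main}
There is an absolute constant $C$ such that, for every reversible Markov
kernel $B$ and every $3\leq k\leq n-1$, Algorithm~\ref{alg:main} returns a
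partition with
\[
 T(\widehat\cO)-T^*\leq
 \min\Bigl\{\frac{k-T^*}{k},\ 1-\frac{\ln k-C\ln\ln k}{k}\Bigr\}.
\]
\end{theorem}

\begin{proof}
The first bound is Proposition~\ref{prop:sand}. It implies the second for
bounded $k$ once $C$ is large enough. We may therefore assume that $k$ is
large and that the hypothesis of Lemma~\ref{lem:struct} holds.

Let $\cO$ be optimal. Put $Y_i=O_i\cap Y$ and $m_i=\nu(Y_i)$, and define
$s$ and $\beta$ as in Lemma~\ref{lem:gauss}. Then $s\geq1/k$, so
Lemma~\ref{lem:struct}(b) gives $\nu(O_i)\leq2\sqrt s$. By \eqref{eq:id},
\begin{equation}\label{eq:beta}
 \beta+\cE(Y)\leq2\sqrt s\,\lambda .
\end{equation}
Suppose the coloring in step 3 has $r\Psi\leq1-\kappa$ with
$0\leq\kappa\leq1/2$. By \eqref{eq:id}, Lemma~\ref{lem:bal} and
\eqref{eq:beta}, the resulting partition $\cO'$ satisfies
\begin{equation}\label{eq:total}
 T(\cO')-D\leq1-\frac{\kappa}{1+r\kappa}+\frac{4r}{k^2}
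 +8r\sqrt s\,\lambda+\sum_{j=1}^pc_r(z_j).
\end{equation}
Since $D\leq T^*$, it suffices to bound the right-hand side.

\emph{Case 1: $s\geq\Lambda\lambda$.} Take $r=2$ and $t=1/50$.
Lemma~\ref{lem:gauss} gives
\[
 2\Psi\leq1-0.012s+0.004s+20\lambda+2k^{-2},
\]
so we may take $\kappa=\Lambda\lambda/200$. By Lemma~\ref{lem:struct}(a),
$c_2(z)\leq49\lambda$ for every $z$. Hence \eqref{eq:total} is at most
$1-\Lambda\lambda/400+O(\lambda)$, which is at most $1-\lambda$ for large
$k$.

\emph{Case 2: $s<\Lambda\lambda$.} Take $r=r_k$ and $t=1/(1+s)$. Then
$r\sqrt s\leq1/\Lambda$, $a_r=\ln k+O(\ln\ln k)$ and
$2a_rt\sqrt s\leq1$. Lemma~\ref{lem:gauss} gives
\[
 r\Psi\leq1-s\Bigl(a_rt-\frac5\Lambda\Bigr)+\frac{10}{k}+\frac2{k^2}.
\]
As $s\geq1/k$, we may take $\kappa=(\ln k-O(\ln\ln k))/k$. The quantities
$r\kappa^2$, $4r/k^2$ and $8r\sqrt s\lambda$ are all $O(1/k)$. It remains
to show the same for the last sum in \eqref{eq:total}.

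Let $I=\{i:m_i\geq1/(2k)\}$. Then $\sum_{i\in I}m_i\geq1/2$, so
$|I|\geq1/(4s)$ by Cauchy--Schwarz. Call $z\in Z$ dominant if
$\nu(z)/\nu(O(z))>1-1/(7\Lambda)$. A block contains at most one dominant
state. A block indexed by $I$ contains none, because there
\[
 \frac{\nu(z)}{\nu(O(z))}\leq\frac{3\lambda}{3\lambda+1/(2k)}
 =1-\frac1{6\Lambda+1}.
\]
Thus at least $1/(4s)\geq r$ states of $Z$ are not dominant. By
\eqref{eq:id} their deficits sum to at most $7\Lambda\lambda$, so their
values of $c_r$ sum to at most $(7\Lambda+24r)\lambda$. Averaging gives
\[
 \sum_{j=1}^pc_r(z_j)\leq4sr(7\Lambda+24r)\lambda=O(1/k).\qedhere
\]
\end{proof}

\begin{corollary}[Algorithmic guarantee for $F$]\label{cor:F}
Run Algorithm~\ref{alg:main} with $B=P^2$ and $3\leq k\leq n-1$, and
supply the pool generated by the spectral sweep. Then
\[
 F(\widehat\cO)-F_k^*\leq
 \min\Bigl\{W\overline\delta-g\delta_k^*,\ \
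 \frac{k-1-F_k^*}{k},\ \ 1-\frac{\ln k-C\ln\ln k}{k}\Bigr\}.
\]
If $k\geq5$ and $P(x,x)\geq1/2$ for all $x$, then also
$F(\widehat\cO)\leq\bigl(1+\frac4{k-4}\bigr)F_k^*$.
\end{corollary}

\begin{proof}
Combine \eqref{eq:FH}, \eqref{eq:CW} and Theorem~\ref{thm:main}. In the
lazy case $d\geq1/4$, so $F_k^*\geq D-1\geq k/4-1$.
\end{proof}

\subsection{Contrast with the spectral sweep}

No sharper analysis of spectral rounding alone can give an error that is
bounded in $k$.

\begin{proposition}[Linear error of exact spectral rounding]
For every $k\geq4$ and $\varepsilon>0$, there is an ergodic reversible
chain with $g>0$ and $F_k^*\leq\varepsilon$ on which every minimizer of
$\delta$ has $F\geq(k-3)/2-\varepsilon$.
\end{proposition}

\begin{proof}
Let $\X$ consist of $k-1$ pairs and $N\geq k$ further states, with $\pi$
uniform. Let $P_0$ resample uniformly within each pair, and let it act on
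the other states as simple random walk on a complete graph. Put
$P=\theta P_0+(1-\theta)\Pi$ with $0<\theta<1$, so that
$F=\theta^2(T_{P_0^2}-1)$. Isolating $k-1$ of the $N$ states shows that
$F_k^*\leq(k-1)/(N-1)$.

The null space of $P$ is spanned by the $k-1$ functions that are
antisymmetric on one pair and zero elsewhere. So $g>0$, and $E_{k-1}$ has
entries $\pm1/2$ within pairs and zero elsewhere. Isolating one state of
each pair gives $\delta_k^*\leq(k-1)/2$. Since $E_{k-1}\leq P_0^2$
entrywise,
\[
 F(\cO)\geq\theta^2\bigl(\Tr(G_{\cO}E_{k-1})-1\bigr)
 =\theta^2\bigl(k-2-\delta(\cO)\bigr).
\]
Take $N$ large and $\theta$ close to one.
\end{proof}

\section{Optimality of the guarantee for
\texorpdfstring{$F$}{F}}\label{sec:hard}

We now show that the constant one cannot be lowered, even on chains for
which some partition gives $G_{\cO}P=\Pi$. The hard kernel must be the
square of a reversible kernel. We first build a hard set system and then
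obtain the chain from it by a product construction.

\subsection{Rainbow and dispersed set systems}

A \emph{$(q,R)$-system} is a finite set $\Omega$ with a list of $R$
partitions of $\Omega$ into cells of size $q$. Cells are counted with
multiplicity. The system is \emph{rainbow} if $\Omega$ can be $q$-colored
so that every cell contains every color. It is
\emph{$\varepsilon$-dispersed} if every $N:\Omega\to\{0,1,2,\ldots\}$
satisfies
\[
 \E_hN(h)^2\geq(1-\varepsilon)(\mu+\mu^2),\qquad\mu=\E_hN(h),
\]
where $h$ is a uniform cell. Note that $\mu+\mu^2$ is the second moment of
a Poisson variable with mean $\mu$.

\citet{FHKS} prove that it is NP-hard to distinguish $3$-colorable
$5$-regular graphs from $5$-regular graphs in which every $3$-coloring
leaves a fixed positive fraction of edges monochromatic. Consider the
following game on such a graph. One prover receives a uniform $t$-tuple
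$e$ of edges and answers with a tuple $a$ of proper $3$-colorings of these
edges. The other receives a uniform tuple $v$ of endpoints of $e$, written
$v\sim e$, and answers with $b\in[3]^t$. They win if $a|_v=b$. In the
second case, the parallel repetition theorem \citep{Raz} bounds their
winning probability by $2^{-c_0t}$ for a constant $c_0>0$. The use of the
$6^t$ color symmetries of this game below also comes from \citet{FHKS}.

\begin{proposition}[Hard set systems]\label{prop:sys}
There are constants $c_1>0$ and $C_1>1$, and integers $R_t\leq C_1^t$,
such that for each fixed large $t$ it is NP-hard to distinguish rainbow
$(6^t,R_t)$-systems from $7\cdot2^{-c_1t}$-dispersed ones.
\end{proposition}

\begin{proof}
Put $q=6^t$, $c_1=c_0/8$ and $\theta=2^{-c_1t}\leq1/2$.

\emph{Base cells.} Let $\Omega_0$ be the set of pairs $(e,a)$. For each
$v$, identify the $5^t$ tuples $e\sim v$ with $\mathbb F_{5^t}$, and embed
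$[3]^t$ in the same field. For each of the $25^t$ affine maps $\omega$ of
the field, form the base cell
\[
 h(v,\omega)=\{(\omega(b),a):b\in[3]^t,\ a|_v=b\}.
\]
It has $3^t2^t=q$ points. Each point lies in exactly $2^t5^t=10^t$ base
cells. For uniform $\omega$, the values $\omega(b)$ are uniform and
pairwise independent.

\emph{Arranging the cells into partitions.} Let
$\Gamma=\mathbb F_{2^t}\times\mathbb F_{5^t}$ and
$\Omega=\Omega_0\times\Gamma$. For each $p\in\Omega_0$, label the base
cells $h\ni p$ bijectively by elements $\iota(p,h)\in\Gamma$.

Greedily give each point of $\Omega_0$ one of $60^t$ tags so that points
in a common base cell have distinct tags. Embed the tags in vector spaces
of minimal dimension over $\mathbb F_{2^t}$ and over $\mathbb F_{5^t}$.
Pairs of affine forms on these spaces give a family of
$R_t\leq(10^t60^t)^2$ maps $\xi:\Omega_0\to\Gamma$. For uniform $\xi$, the
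values on any base cell are uniform and pairwise independent. The cells of
our system are
\[
 (h,\xi)=\{(p,\iota(p,h)+\xi(p)):p\in h\}.
\]
For each fixed $\xi$, these cells partition $\Omega$.

\emph{Completeness.} Let $\chi$ be a proper $3$-coloring of the graph.
Color $((e,a),j)$ by the unique $\sigma\in\mathfrak S_3^t$ with
$a=\sigma\chi|_e$, where $\sigma$ acts coordinatewise. Given $\sigma$, put
$b=\sigma\chi|_v$. Then $h(v,\omega)$ contains
$(\omega(b),\sigma\chi|_{\omega(b)})$, which has color $\sigma$. So the
system is rainbow.

\emph{Soundness.} Suppose the game has value at most $\theta^8$, and fix
$N$. Let $\phi(p)$ be the average of $N(p,j)$ over $j\in\Gamma$, and
define
\[
 m(e)=\sum_a\phi(e,a),\qquad
 \phi_{e,v}(b)=\sum_{a|_v=b}\phi(e,a),\qquad
 \psi_v=\E_{e\sim v}\phi_{e,v}.
\]
Norms of functions of $b$ use counting measure. Thus
$\|\phi_{e,v}\|_1=m(e)$, and $\mu=\E_em(e)$. Put
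\[
 M=\E_{e,v}\|\phi_{e,v}\|_2^2,\qquad
 U=\E_v\sum_{b\neq b'}\psi_v(b)\psi_v(b').
\]
Pairwise independence of $\omega$ and of $\xi$ gives
\[
 \E_{h,\xi}N((h,\xi))^2
 =M+U+\E_h\sum_{p\in h}\operatorname{Var}_jN(p,j).
\]
We have $M\geq\E_h\sum_{p\in h}\phi(p)^2$. Also $N^2\geq N$, since $N$ is
integer valued. Consequently
\begin{equation}\label{eq:second}
 \E_{h,\xi}N((h,\xi))^2\geq\max\{M,\mu\}+U .
\end{equation}
This proves the claim if $\mu\leq\theta$ or $M\geq\mu+\mu^2$. Assume that
neither holds.

Put $L=(1+\mu)/\theta^3$. Say that a pair $(e,v)$ has type 1 if
$\|\phi_{e,v}\|_2\leq\theta m(e)$. Otherwise it has type 2 if
$m(e)\leq L$, and type 3 if $m(e)>L$. Split
$\psi_v=\psi_v^1+\psi_v^2+\psi_v^3$ accordingly. The triangle inequality
gives $\|\psi_v^1\|_2\leq\theta\|\psi_v^1\|_1$. A pair of type 3 has
$\|\phi_{e,v}\|_2^2\geq\theta^2Lm(e)$, so
\[
 \E_v\|\psi_v^3\|_1\leq M/(\theta^2L)\leq\theta\mu .
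\]
For type 2, let the first prover answer $a$ with probability at least
$\phi(e,a)/L$ whenever $m(e)\leq L$. Let the second answer with a
maximizer of $\psi_v^2$. They win with probability at least
$\E_v\|\psi_v^2\|_\infty/L$. Since $\|\psi_v^2\|_1\leq L$ and
$\mu>\theta$,
\[
 \E_v\|\psi_v^2\|_2^2\leq L^2\theta^8=\theta^2(1+\mu)^2
 \leq2\theta(\mu+\mu^2).
\]
Writing $\psi'_v=\psi_v^1+\psi_v^2\leq\psi_v$, we conclude that
\begin{align*}
 U&\geq\E_v\bigl(\|\psi'_v\|_1^2-\|\psi'_v\|_2^2\bigr)
 \geq(1-2\theta^2)\E_v\|\psi'_v\|_1^2-2\E_v\|\psi_v^2\|_2^2\\
 &\geq(1-2\theta^2)(1-\theta)^2\mu^2-4\theta(\mu+\mu^2).
\end{align*}
As $(1-2\theta^2)(1-\theta)^2\geq1-3\theta$, equation \eqref{eq:second}
shows that the system is $7\theta$-dispersed.
\end{proof}

\subsection{From set systems to reversible chains}

\begin{theorem}[Hardness for $F$]\label{thm:hardF}
There is $c>0$ such that, for every fixed large $k$, it is NP-hard to
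distinguish $F_k^*=0$ from $F_k^*\geq1-k^{-c}$. This holds even when $P$
is symmetric with positive entries.
\end{theorem}

\begin{proof}
Let $t$ be largest with $(6C_1)^t\leq\sqrt k$. Take a system from
Proposition~\ref{prop:sys}, with $q=6^t$ and
$\varepsilon=7\cdot2^{-c_1t}=k^{-\Omega(1)}$. Repeat all of its partitions
equally often, so that their number $R$ satisfies
\[
 k\leq K:=qR\leq k+\sqrt k .
\]
This preserves the rainbow property and dispersion. Let $\mathcal H$ be
the set of cells, counted with multiplicity. On
$\X=\Omega\times\mathcal H$ define
\[
 P_0\bigl((p,h),(p',h')\bigr)=\frac1K\1_{\{p'\in h,\ p\in h'\}} .
\]
This matrix is symmetric. It is stochastic because there are $q$ choices
of $p'$ and $R$ choices of $h'$. Let $\pi$ be uniform and
$P=(1-1/k)P_0+\Pi/k$. Then
\[
 F(\cO)=\Bigl(1-\frac1k\Bigr)^2
 \Bigl(\sum_{i=1}^k\frac{\|P_0\1_{O_i}\|_\pi^2}{\pi(O_i)}-1\Bigr).
\]

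Suppose the system is rainbow. Label $(p,h)$ by the color of $p$ together
with the partition to which $h$ belongs. Every state has exactly one
$P_0$-neighbor with each of the $K$ labels. Merge the label classes into
$k$ blocks. Then $P_0\1_{O_i}$ is the constant $\pi(O_i)$ for every $i$,
so $F=0$.

Suppose the system is $\varepsilon$-dispersed. For $S\subseteq\X$ and
$p\in\Omega$, put $N_p(p')=|\{h'\ni p:(p',h')\in S\}|$. Then
$K\,P_0\1_S(p,h)=N_p(h)$. Apply dispersion to each $N_p$, average over
$p$, and use Jensen's inequality. This gives
\[
 \|P_0\1_S\|_\pi^2\geq(1-\varepsilon)
 \Bigl(\frac{\pi(S)}K+\pi(S)^2\Bigr).
\]
Every $k$-block partition therefore has
$F\geq(1-1/k)^2(k/K-2\varepsilon)$. This is at least $1-k^{-c}$ for a
suitable $c>0$ and large $k$.
\end{proof}

The spectral term in Corollary~\ref{cor:F} is also optimal up to an
absolute constant. Fix $k_0$ for which the gap in
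Theorem~\ref{thm:hardF} is at least $1/2$, and replace $P$ by
$\theta P+(1-\theta)\Pi$. Then $W\overline\delta\leq k_0\theta^2$, while
error below $\theta^2/2$ remains NP-hard for every rational
$\theta\in(0,1]$.

\section{Additive mixtures and the sharp second-order term}\label{sec:H}

By \eqref{eq:FH}, Theorem~\ref{thm:main} with $B=P$ applies to $H$. We
show that its logarithmic term is then exact.

\subsection{A small-set form of Max-\texorpdfstring{$q$}{q}-Cut hardness}

A unique game is a regular bipartite graph on $U\sqcup V$ with a
permutation $\sigma_{uv}$ of $[R]$ on each edge. A labeling $l$ satisfies
the edge $uv$ if $\sigma_{uv}(l(v))=l(u)$. The Unique Games Conjecture
\citep{Khot} states that for every $\eta>0$ there is $R$ for which it is
NP-hard to distinguish value at least $1-\eta$ from value at most $\eta$.

The next lemma is the reduction of \citet{KKMO}, with its soundness stated
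for individual sets. We include the standard argument because we need this
form.

\begin{lemma}\label{lem:ug}
Let $q\geq3$ and $\varepsilon>0$. For all small enough $\eta$ and fixed
$R$, a unique game can be mapped in polynomial time to a symmetric Markov
kernel $A$, with uniform stationary distribution $\pi_A$, such that the
following hold.
\begin{enumerate}
\item[(a)] If the value is at least $1-\eta$, there is a partition into
$q$ sets $S_i$ of mass $1/q$ with $\sum_i\cQ_A(S_i,S_i)\leq\varepsilon$.
\item[(b)] If the value is at most $\eta$, every set $S$ has
$\cQ_A(S,S)\geq\pi_A(S)^{2+2/(q-2)}-\varepsilon$.
\end{enumerate}
\end{lemma}

\begin{proof}
The states are $V\times[q]^R$. Choose $u\in U$ and two independent
neighbors $v,v'$ uniformly. Choose $x,y\in[q]^R$ uniformly subject to
$x_i\neq y_i$ for all $i$. Let $\cQ_A$ be the law of the pair
$(v,x\circ\sigma_{uv})$, $(v',y\circ\sigma_{uv'})$. In case (a), coloring
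$(v,x)$ by $x_{l(v)}$ leaves monochromatic flow at most $2\eta$.

For (b), put $\rho=1/(q-1)$. Theorem~3.1 of \citet{DMR} provides
$\zeta>0$ and an integer $j$, depending only on $q$ and $\varepsilon$,
with the following property. If $f:[q]^R\to[0,1]$ has mean $m$ and all its
influences of degree at most $j$ are below $\zeta$, then
$\E f(x)f(y)+\varepsilon/2$ is at least the probability that two
$\rho$-correlated Gaussians fall in opposite half-lines of measure $m$. By
reverse hypercontractivity \citep{Borell}, that probability is at least
$m^{2/(1-\rho)}=m^{2+2/(q-2)}$.

Let $f_u(x)=\E_{v\sim u}\1_S(v,x\circ\sigma_{uv})$, so that
$\cQ_A(S,S)=\E f_u(x)f_u(y)$. Suppose $f_u$ has a coordinate $i$ with such
an influence at least $\zeta$, and label $u$ by $i$. By convexity, for at
least a $\zeta/2$ fraction of the neighbors $v$, the coordinate
$\sigma_{uv}^{-1}(i)$ has such an influence at least $\zeta/2$ on
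$\1_S(v,\cdot)$. Each $v$ has at most $2j/\zeta$ coordinates of this kind.
Label $v$ by a random one. If $\eta<\varepsilon\zeta^2/(8j)$, it follows
that fewer than an $\varepsilon/2$ fraction of the $f_u$ have an
influential coordinate. The preceding inequality and Jensen's inequality
now give (b).
\end{proof}

\subsection{Guarantee and matching lower bound}

Our hard chain joins two kernels from Lemma~\ref{lem:ug}. The smaller part
has mass about $k^{-1/2}$ and a small holding probability. A block is
penalized if it avoids that part, and it pays for the holding probability
if it does not. Together these costs limit the useful number of blocks to
about $\sqrt k$, which is the number used by Algorithm~\ref{alg:main}.

\begin{theorem}[Sharp threshold for additive mixtures]\label{thm:H}
There is an absolute constant $C$ such that the following hold.
\begin{enumerate}
\item[(a)] For all $3\leq k\leq n-1$, Algorithm~\ref{alg:main} with $B=P$
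satisfies
\[
 H(\widehat\cO)-H_k^*\leq
 \frac12\Bigl(1-\frac{\ln k-C\ln\ln k}{k}\Bigr).
\]
\item[(b)] Under the Unique Games Conjecture, for every fixed large $k$ it
is NP-hard to find a partition with
\[
 H(\cO)-H_k^*\leq\frac12\Bigl(1-\frac{\ln k+C\ln\ln k}{k}\Bigr).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Part (a) follows from \eqref{eq:FH} and Theorem~\ref{thm:main}. For (b),
keep $\Lambda$ and $\lambda$ as before, and set
\[
 q_2=\Lambda^2+2,\quad q_1=k-q_2,\quad
 \mu=\frac1{\lceil\sqrt k\rceil},\quad
 \omega=\frac{\mu}{kq_2},\quad\varepsilon=k^{-7}.
\]
Apply Lemma~\ref{lem:ug} to the same game with $q_1$ and with $q_2$. This
gives flows $\cQ_1,\cQ_2$ with marginals $\pi_1,\pi_2$ on disjoint state
spaces. Define $P$ by the symmetric flow
\begin{align*}
 \cQ_P={}&\bigl((1-\mu)^2+48\lambda\bigr)\cQ_1
 +(\mu^2+48\lambda-\omega)\cQ_2+\omega\operatorname{diag}(\pi_2)\\
 &+\bigl(\mu(1-\mu)-48\lambda\bigr)
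 (\pi_1\otimes\pi_2+\pi_2\otimes\pi_1).
\end{align*}
For large $k$ all coefficients lie in $(0,1)$. The marginal is
$\pi=(1-\mu)\pi_1+\mu\pi_2$, and $P$ is ergodic and reversible.

\emph{Completeness.} Use the $q_1+q_2=k$ sets from
Lemma~\ref{lem:ug}(a). Each has mass at least $1/(2k)$, so
\[
 T_P^*\leq4k\varepsilon+q_2\omega/\mu\leq2/k .
\]

\emph{Soundness.} Let $S$ have mass $m=\pi(S)\geq k^{-3}$, and put
$a=\pi_1(S)$, $b=\pi_2(S)$ and $u=|a-b|$. By Lemma~\ref{lem:ug}(b) and the
inequality $x^{2+\alpha}\geq x^2-\alpha x^2\ln(1/x)$,
\[
 \cQ_P(S,S)\geq m^2+48\lambda u^2+\omega(b-b^2)
 -\frac{2a^2\ln(1/a)}{q_1-2}
 -\frac{98\lambda\,b^2\ln(1/b)}{\Lambda^2}-\varepsilon .
\]
For $x\in[0,1]$ we have $x^2\ln(1/x)\leq\max\{x,m\}^2(1+\ln(1/m))$.
Moreover,
\[
 a\leq\frac m{1-\mu},\qquad|b-m|\leq u,\qquad
 \ln\frac1m\leq3\Lambda,\qquad
 (q_1-2)(1-\mu)^2=k-O(\sqrt k).
\]
So the first logarithmic term is at most $(2\ln(1/m)+O(1))m^2/k$. The
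second logarithmic term, $\omega b^2$ and $\varepsilon$ are each
$O((m^2+u^2)/k)$. For large $k$ we obtain
\begin{equation}\label{eq:sound}
 \cQ_P(S,S)\geq m^2+24\lambda u^2+\omega b
 -\frac{2\ln(1/m)+O(1)}{k}\,m^2 .
\end{equation}

If $m>\omega/(12\lambda)=\mu/(12q_2\Lambda)$, then
$2\ln(1/m)\leq\ln k+O(\ln\ln k)$. Otherwise there are two possibilities.
If $b\leq m/2$, then $u\geq m/2$ and $24\lambda u^2\geq6\lambda m^2$. If
$b>m/2$, then $\omega b\geq6\lambda m^2$. In either case the logarithm in
\eqref{eq:sound} is cancelled, since $2\ln(1/m)/k\leq6\lambda$. Thus in
all cases
\[
 \frac{\cQ_P(S,S)}{\pi(S)}\geq
 \Bigl(1-\frac{\ln k+O(\ln\ln k)}{k}\Bigr)\pi(S).
\]
In a $k$-block partition, the blocks of mass below $k^{-3}$ have total
mass at most $k^{-2}$. Summing over the other blocks gives
$T_P^*\geq1-(\ln k+O(\ln\ln k))/k$. By \eqref{eq:FH}, for $C$ large enough
a partition as in (b) distinguishes the two cases.
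\end{proof}

\section{Multi-horizon objectives}\label{sec:horizon}

Let $(\alpha_t)_{t\geq1}$ be a probability distribution with finite
support, or a geometric distribution. Up to a positive factor, the finite
and discounted objectives of \citet[Section~6]{CW} are
\[
 F_\alpha(\cO)=\sum_{t\geq1}\alpha_t\|G_{\cO}P^t-\Pi\|_{F,\pi}^2
 =T_B(\cO)-1,\qquad B=\sum_{t\geq1}\alpha_tP^{2t}.
\]
Here $B$ is a reversible Markov kernel and $T_B^*\geq1$.
Theorems~\ref{thm:two} and~\ref{thm:main} therefore give the following.

\begin{corollary}[Multi-horizon guarantee]
Given $B$, the objective $F_\alpha$ can be minimized in randomized
polynomial time to within $0.15$ when $k=2$. When $k\geq3$, it can be
minimized to within $1-\max\{1,\ln k-C\ln\ln k\}/k$.
\end{corollary}

\section{Interpretation and limitations}\label{sec:limits}

For $F$, the optimal polynomial-time error lies between $1-k^{-c}$ and
$1-(1-o(1))(\ln k)/k$. We have not determined its second-order term. The
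kernels in Theorem~\ref{thm:H}(b) need not be squares, so the answer for
$F$ may differ from that for $H$. We have also not optimized the threshold
above which steps 2 and 3 of Algorithm~\ref{alg:main} are guaranteed to
help.

Like \eqref{eq:CW}, our guarantees concern unconstrained partitions. The
output may contain a large block that is expensive to sample. The error
level one does not depend on such blocks, at least when $\pi$ is uniform
and $k$ divides $n$. In that case every partition into equal blocks has
$T\geq k\Tr(B)/n$, while a uniformly random one has
$\E T\leq k\Tr(B)/n+1$. The optimal partition in the rainbow case of
Theorem~\ref{thm:hardF} has equal blocks for the infinitely many $k$ with
$K=k$, so the lower bound persists too. Guarantees that account for the
cost of sampling within blocks remain open.

\end{document}
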